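# Near-Minimax Regret on Every Coordination Graph of Bounded Group Size, and a Separation from Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the minimax regret of multi-agent multi-armed bandits (MAMABs) on every coordination graph whose groups have at most $c$ agents, for fixed $c$. We assume that each agent has $A$ actions, that the local rewards are bounded, independent and observed, and that the horizon $T$ exceeds a fixed polynomial in the number of local arms. For unit reward ranges and groups of size exactly $c$, the answer is $\sqrt{A^cT}\sum_i\sqrt{\deg(i)}$. A weighted formula covers arbitrary ranges and mixed group sizes. For fixed $A$ and $c$, our bounds match up to constants. We then show that the same quantity governs best-arm identification on every graph of bounded induced width, but not on all graphs. For each $c\ge3$ we construct graphs on which the complexity of regret minimisation scales as $A^c$, while that of identification scales as $A^2$.

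## KEYWORDS

minimax regret, multi-agent systems, multi-armed bandits, coordination graphs, best-arm identification

## 1 INTRODUCTION

Consider two wind farms with equally many turbines. In one, the turbines stand in a line and each affects only the next. In the other, a few turbines at the front cast wakes over all the rest. Both operators must learn good orientations by trial and error. Which farm loses more energy while learning? And would a dedicated test period, in which losses do not count, make learning faster?

These are questions about *multi-agent multi-armed bandits (MAMABs)* [5], in which the team reward is a sum of $\rho$ local rewards. Each local reward depends on a group of at most $c$ agents, with $A$ actions each. Work on MAMABs began with regret minimisation [5, 16]. Bargiacchi et al. [4] turned to best-arm identification, stated a bound of order $A^c/\varepsilon^2$ on the number of joint pulls, and asked for stronger bounds. The premise of this literature is that the coordination graph decides how hard learning is. Yet, to our knowledge, matching lower bounds have been available only for a constant number of groups [10] or for specially chosen structures [3].

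In this paper, we find the dependence on the graph. Throughout, local rewards are independent and observed, and $c$ is a constant. Let group $e$ have member set $\mathcal D^e$, size $c_e$ and rewards in $[0,r_e]$. Define

$$\Phi=\sum_{i=1}^N\sqrt{d_i},\qquad d_i=\sum_{e:\,i\in\mathcal D^e}r_e^2A^{c_e}.\tag{1}$$

Let $A_{\rm loc}=\sum_eA^{c_e}$ be the number of local arms. For $T\ge A_{\rm loc}^6$, we prove the following, up to powers of $\log A_{\rm loc}$.

- On **every** coordination graph, the minimax regret is $\Phi\sqrt T$. For fixed $A$, no logarithms are lost (Theorems 3.2 and 4.5).
- On every graph of bounded induced width, the minimax error of the joint action recommended after $T$ pulls is $\Phi/\sqrt T$. Here a dedicated test period does not improve the rate (Theorem 5.1).
- For each $c\ge3$, there are graphs on which that error is smaller than $\Phi/\sqrt T$ by a factor $A^{(c-2)/2}$. Here a test period saves a factor $A^{c-2}$ in pulls (Theorem 5.2).

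The main work is the lower bound, in which the graph is given and only the reward tables can be chosen. We show that every coordination graph can be contracted to a forest that keeps a constant fraction of $\Phi$, and that reward tables can enforce the contraction. We then hide the best action in the forest by matching moments at each level.

## 2 BACKGROUND

We separate what the learner knows from what it must learn.

**Definition 2.1.** A *structure* $G$ consists of

- $N$ agents, each with action set $[A]=\{1,\dots,A\}$, where $A\ge2$;
- $\rho\ge1$ nonempty groups $\mathcal D^e$ of sizes $c_e\le c$, which may overlap or repeat;
- ranges $r_e>0$.

A MAMAB on $G$ assigns to each group $e$ and local joint action $\mathbf a^e$ a distribution on $[0,r_e]$ with mean $\mu^e(\mathbf a^e)$. When the learner pulls $\mathbf a\in[A]^N$, it observes one draw for each group. Draws are independent across groups and pulls.

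The learner is centralised and knows only $G$. The *gap* of $\mathbf a$ is $\max_{\mathbf b}\mu(\mathbf b)-\mu(\mathbf a)$, where $\mu(\mathbf a)=\sum_e\mu^e(\mathbf a^e)$. Taking the best algorithm and the worst MAMAB on $G$, we define:

- $R_T(G)$, the minimax expected sum of the gaps of $T$ pulls;
- $S_T(G)$, the minimax expected gap of a joint action recommended after $T$ pulls.

Recommending a uniformly random past pull shows that $S_T\le R_T/T$.

Two agents are *adjacent* if they share a group. The *density* $\kappa$ of $G$ is the least positive integer such that the adjacent pairs can be oriented with all out-degrees at most $\kappa$. If variable elimination [9] has induced width $w\ge1$, then $\kappa\le w$: orient each pair away from the agent eliminated first.

We write

$$\Lambda=\log_2A_{\rm loc},\qquad \Gamma=\min\{\Lambda^{2c+1},A^{c/2}\}.$$

The symbol $C$ denotes an absolute constant, and $C_c$ a constant depending only on $c$. Both may change between occurrences. In our results, $\tilde\Theta$ hides such constants and powers of $\Lambda$.

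## 3 ELIMINATION WITH A DEGREE-WEIGHTED DESIGN

Our upper bound follows the phased elimination template [11, 17]. Given any nonempty set $X$ of joint actions, we must estimate all means in $X$ while pulling only members of $X$.

For each integer $m$, let $V_m=\{i:d_i\ge4^m\}$. Let $F_m$ contain the groups whose smallest $d_i$ lies in $[4^m,4^{m+1})$, and put $\omega_e=r_e^2/2^m$ for $e\in F_m$. Then

$$\sum_m2^m|V_m|\le2\Phi,\qquad\sum_e\omega_eA^{c_e}\le2\Phi.\tag{2}$$

The first bound is a geometric sum for each agent. For the second, charge $e\in F_m$ to a member $i$ with smallest $d_i$, and use $2^{-m}<2/\sqrt{d_i}$.

For a distribution $\lambda$ on $X$, let $\lambda^e$ be its marginal on group $e$. Choose $\lambda$ to maximise $\sum_e\omega_e\sum_x\ln\lambda^e(x)$, where $x$ ranges over the local joint actions of $e$ that occur in $X$. The derivative towards any point mass is nonpositive, so

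$$\sum_e\frac{\omega_e}{\lambda^e(\mathbf a^e)}\le\sum_e\omega_eA^{c_e}\le2\Phi\qquad\text{for all }\mathbf a\in X.\tag{3}$$

By Carathéodory's theorem, we can keep the marginals and reduce the support to at most $A_{\rm loc}$ points. The *design of size $n$ on $X$* pulls each $\mathbf a$ exactly $\lceil n\lambda(\mathbf a)\rceil$ times. It returns $\hat\mu$, the sum of the local sample means.

Fix $s>0$ and $u\ge1$. Let $\xi_m(\mathbf a)$ be the contribution of $F_m$ to $\hat\mu(\mathbf a)-\mu(\mathbf a)$. Hoeffding's lemma and the Chernoff bound with parameter $s/2^m$ give

$$|\xi_m(\mathbf a)|\le\frac s{8n}\sum_{e\in F_m}\frac{\omega_e}{\lambda^e(\mathbf a^e)}+\frac{2^m|V_m|(\ln A+u)}s,\tag{4}$$

except with probability $2A^{-|V_m|}e^{-u|V_m|}$.

Both sides of (4) depend only on the actions of $V_m$, so there are at most $A^{|V_m|}$ cases for each $m$. Nonempty classes $F_m$ have distinct positive values of $|V_m|$. The total failure probability is therefore at most $2\sum_{k\ge1}e^{-uk}\le4e^{-u}$. By (2) and (3), the right sides of (4) sum to at most $s\Phi/(4n)+2\Phi(\ln A+u)/s$. Optimising $s$ proves:

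**Lemma 3.1.** *The design of size $n$ on $X$ makes at most $n+A_{\rm loc}$ pulls. For each $u\ge1$, with probability at least $1-4e^{-u}$,*

$$\max_{\mathbf a\in X}|\hat\mu(\mathbf a)-\mu(\mathbf a)|\le\Phi\sqrt{2(\ln A+u)/n}.$$

Algorithm 1 uses this design in phases. As in MOSS [2], its confidence level depends on the ratio of the horizon to the current sample size.

> **Algorithm 1: Degree-weighted elimination**
>
> **Input:** A structure $G$ and a horizon $T$.
>
> 1. Set $X_0=[A]^N$ and $n_\ell=2^\ell A_{\rm loc}$. Let $L\ge0$ be least with $n_L\ge T$.
> 2. For $\ell=0,\dots,L$, stopping after $T$ pulls in total:
>    - Run the design of size $n_\ell$ on $X_\ell$ to obtain a fresh estimate $\hat\mu$.
>    - Set $u_\ell=L-\ell+1$ and $\varepsilon_\ell=\Phi\sqrt{2(\ln A+u_\ell)/n_\ell}$.
>    - Set $X_{\ell+1}=\{\mathbf a\in X_\ell:\hat\mu(\mathbf a)\ge\max_{X_\ell}\hat\mu-2\varepsilon_\ell\}$.

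For the analysis, imagine that every phase is completed. Let $Z_\ell$ be the largest estimation error on $X_\ell$. Summing the tail bound of Lemma 3.1 over $u=u_\ell,u_\ell+1,\dots$ gives

$$\mathbb E[Z_\ell\mathbf 1\{Z_\ell>\varepsilon_\ell\}]\le C\varepsilon_\ell e^{-u_\ell},\qquad\mathbb EZ_\ell\le C\varepsilon_\ell.$$

The best surviving mean falls in phase $\ell$ only if $Z_\ell>\varepsilon_\ell$, and then by at most $2Z_\ell$. Every member of $X_{\ell+1}$ is within $2\varepsilon_\ell+2Z_\ell$ of the best member of $X_\ell$. Phase $\ell$ has at most $2n_\ell$ pulls, and $Te^{-u_\ell}\le n_\ell$. Hence the expected regret after phase 0 is at most

$$C\sum_{\ell<L}(n_{\ell+1}+Te^{-u_\ell})\varepsilon_\ell\le C\Phi\sum_{\ell<L}\sqrt{n_\ell(\ln A+L-\ell+1)}.$$

The $n_\ell$ in this sum grow geometrically and are less than $T$. We obtain:

**Theorem 3.2.** *For every structure and every $T$,*

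$$R_T(G)\le C\Phi\sqrt{T\ln A}+2A_{\rm loc}\sum_er_e.$$

Since $r_e\le\Phi$ and $\rho\le A_{\rm loc}$, the first term absorbs the second when $T\ge A_{\rm loc}^4$.

## 4 A LOWER BOUND FOR EVERY GRAPH

The usual lower-bound construction raises one local arm in each group slightly. It fails even on a large star. For a fixed action of the centre, the leaves can try different actions in parallel, so the good central action shows up in their average reward. The learner never has to search an $A\times A$ table.

We therefore need decoys that make every central action look alike. We also need to bring an arbitrary graph into a form in which the decoys can be analysed. We start with the second task.

### 4.1 Contracting to a Forest

Let $H$ be a nonempty family of groups, all of size $h\le c$, and put

$$\varphi(H)=\sum_i\Big(\sum_{e\in H:\,i\in\mathcal D^e}r_e^2\Big)^{1/2}.$$

**Definition 4.1.** A *forest minor* of $H$ is a rooted forest with the following properties.

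- Every root-to-leaf path has $h$ nodes.
- The nodes are disjoint sets of agents, each connected under the adjacency given by $H$.
- Each leaf $j$ has a nonempty set $E_j\subseteq H$. Every group in $E_j$ has exactly one agent in each node on the path to $j$.

Leaf $j$ has *weight* $s_j=(\sum_{e\in E_j}r_e^2)^{1/2}$. The weight of the forest is $\Psi=\sum_js_j$.

We construct a minor whose weight is comparable to $\varphi(H)$. First give each agent one of $h$ types at random, and keep the groups that contain all types. Each group survives with probability $h!/h^h\ge e^{-h}$. Since $\sqrt x\ge x/\sqrt y$ for $0\le x\le y$, some choice of types keeps at least an $e^{-h}$ fraction of $\varphi(H)$. We then remove one type at a time by the following step.

**The peeling step.** Take a hypergraph with $k\ge2$ vertex types and positive edge weights $w_e$. Each edge has one vertex of each type, and isolated vertices are ignored. Let $\deg$ denote weighted degree, and let $g(x)$ be either $\sqrt x$ or $x$. Put $W=\sum_vg(\deg v)$ and $M=2k^2$.

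Assign each edge to a member of smallest degree. Let $w(j)$ be the total weight assigned to $j$, and put

$$y_j=w(j)\,\frac{g(\deg j)}{\deg j}\le g(\deg j).$$

As $g(x)/x$ is nonincreasing,

$$W=\sum_ew_e\sum_{v\in e}\frac{g(\deg v)}{\deg v}\le k\sum_jy_j.$$

Some type $t$ therefore has total $y$-value at least $W/k^2$. Keep only the edges assigned to vertices of type $t$.

Put each vertex of the other types in its own cluster. Repeat the following operation while possible. If the edges of a type-$t$ vertex $j$ meet more than $M$ clusters of one type, merge those clusters and $j$ into one cluster of that type, and discard the edges of $j$. The new cluster is connected through $j$. We say that $j$ has been *spent*.

To bound the loss, give each cluster the potential $\max_vg(\deg v)$, taken over its vertices. The initial total is at most $W$. Each cluster met by $j$ has potential at least $g(\deg j)\ge y_j$, because $j$ has the smallest degree in its assigned edges. Spending $j$ thus lowers the total potential by at least $My_j$. The spent vertices have total $y$-value at most $W/M$, so the unspent ones have at least $W/(2k^2)$.

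The edges of an unspent vertex $j$ determine at most $M^{k-1}$ tuples of clusters. Keep only the edges of its heaviest tuple, and let $w'(j)$ be their total weight. Then $g(w'(j))\ge w'(j)g(\deg j)/\deg j\ge y_j/M^{k-1}$, so

$$\sum_{j\text{ unspent}}g(w'(j))\ge W/M^k.\tag{5}$$

We call the unspent vertices with $w'(j)>0$ *peeled*, and call $g(w'(j))$ the *value* of $j$.

**A version without merging.** Suppose the density is at most $\kappa$. Take $M=2k^2\kappa$, and delete $j$ whenever we would have spent it. Such a $j$ has more than $M$ neighbours $v$ with $g(\deg v)\ge y_j$. For each pair $\{j,v\}$, charge $y_j$ to its tail in an orientation with out-degrees at most $\kappa$. No pair is used twice, and the total charge is at most $\kappa W$. The deleted $y$-value is at most $\kappa W/M=W/(2k^2)$. So (5) holds with this $M$, and all clusters remain singletons.

**Iteration.** If $h=1$, the agents already form the required forest. Otherwise, first peel with $w_e=r_e^2$ and $g(x)=\sqrt x$. The peeled vertices become leaves, their kept edges form the sets $E_j$, and their values are the $s_j$.

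Form a new hypergraph on the clusters. For each peeled vertex $j$, it has one edge, namely the tuple of $j$, weighted by the value of $j$. Peel this hypergraph with $g(x)=x$, so that $W$ is at least the total edge weight. If the edge of $j$ is kept at a newly peeled vertex $v$, make $v$ the parent of $j$. Otherwise delete $j$ and its descendants. The value of $v$ is then the total weight of the leaves below it.

Continue with $g(x)=x$ until one type remains. Attach each last-peeled vertex to the single cluster in its tuple, which becomes a root. Every tuple comes from a group with an agent in each of its clusters, so all merges preserve connectivity in $H$. Applying (5) at each step proves:

**Lemma 4.2.** *$H$ has a forest minor with $\Psi\ge\varphi(H)/C_c$. If the density is at most $\kappa$, it also has a forest minor whose nodes are single agents, with $\Psi\ge\varphi(H)/(C_c\kappa^{c^2})$.*

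### 4.2 Rows That Look Alike

Our decoys use the dual polynomial for OR of Špalek [14], with the spacing of Bun and Thaler [7]. We include the calculation.

Fix $k\ge1$ and put $K=56hk^2$ and $\eta=1/(4K)$. Let $z_0=1$, and $z_i=56hi^2$ for $1\le i\le k$. Lagrange interpolation gives coefficients $\beta_i$ with $p(0)=\sum_{i=0}^k\beta_ip(z_i)$ for every polynomial $p$ of degree at most $k$. For $i\ge1$,

$$|\beta_i|=\frac1{z_i-1}\prod_{\substack{1\le j\le k\\j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{z_i-1}\cdot\frac{2(k!)^2}{(k-i)!(k+i)!}\le\frac4{z_i}.$$

Thus $\sum_{i\ge1}|\beta_i|\le1/(8h)$. Taking $p=1$ shows that $\beta_0>0$.

Move the terms with negative coefficients to the side of $p(0)$, and normalise both sides by their common total mass, which is at least 1. We obtain laws $P_0,P_1$ for an integer $Y\in[0,K]$. They have the same first $k$ moments, and

$$P_0(Y\ne0)\le\frac1{8h},\qquad P_1(Y\ne0)=1.\tag{6}$$

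For $z\in\{0,1\}$, a *$z$-row* of length $B$ is the following random bit vector. Draw $Y\sim P_z$, choose $Y$ positions uniformly with replacement, and set exactly those positions to 1.

Consider a procedure that adaptively reads $q=\lfloor\eta B\rfloor$ distinct entries. By exchangeability, its answers are distributed as the first $q$ entries. Their law, given the number of draws that land in those positions, does not depend on $z$. This number has generating function

$$\mathbb E\Big(1+\frac qB(x-1)\Big)^Y=\sum_j\mathbb E\binom Yj\Big(\frac qB\Big)^j(x-1)^j.$$

The terms with $j\le k$ agree under $P_0$ and $P_1$. The absolute coefficients of the difference therefore sum to at most $\sum_{j>k}(2\eta K)^j=2^{-k}$. This proves:

**Lemma 4.3.** *For any adaptive procedure that reads at most $\eta B$ entries, the output laws on a 0-row and on a 1-row of length $B$ are within total variation $2^{-k}$.*

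### 4.3 Forest Bandits

Given a forest minor, treat each node as one agent with $A$ actions. For $0<\Delta<1/2$, define a *forest bandit* by bits $\theta_j(x)$, where $x\in[A]^h$ lists the actions on the path to leaf $j$. Group $e\in E_j$ pays

$$r_e\cdot\mathrm{Bernoulli}\Big(\frac12+\Delta\,\theta_j(x)\frac{r_e}{s_j}\Big).\tag{7}$$

A bit equal to 1 adds $\Delta s_j$ to the team mean. We say that the joint action *collects* $s_j$. For one observation of $E_j$, the Kullback–Leibler (KL) divergence of bit 1 from bit 0 is at most $\sum_{e\in E_j}4\Delta^2r_e^2/s_j^2=4\Delta^2$. By Pinsker's inequality, $n$ observations give total variation at most $\Delta\sqrt{2n}$.

Fix $T\ge A^h$. We give two priors under which the recommendation after $T$ pulls misses a constant fraction of the collectable weight.

**The first prior.** Each leaf has an independent good action, uniform in $\{1,2\}$. Its bit is 1 exactly when it plays that action. Set $\Delta=1/\sqrt{800T}$.

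Fix the good actions of all leaves but $j$. Each of the two possible transcript laws is within $\Delta\sqrt{2T}=0.05$ of the law with $\theta_j\equiv0$. The recommendation for $j$ is therefore wrong with probability at least $0.45$. The expected gap is at least $0.45\Delta\Psi$.

**The second prior.** Use Section 4.2 with $k=\lceil\Lambda\rceil+2h+4$, and assume $A\ge12k/\eta$.

We first prune the forest. Let $Q=32h^3\ln A$, and let the weight of a node be that of the remaining leaves below it. Working upwards, whenever a child has more than a $1/Q$ fraction of its parent's weight, keep only one such child. The remaining total weight is $\Psi'\ge\Psi/Q^{h-1}$. Pruned leaves get $\theta_j\equiv0$.

Next, fuse every node that has a single child with that child. A fused node $v$ spans $\ell_v$ original levels and has $A_v=A^{\ell_v}$ actions. Let $h_v$ count the original levels in its subtree, including its own. Every child now has at most a $1/Q$ fraction of its parent's weight. Put

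$$n(i)=\frac T{(\eta A/2)^{h-i}},\qquad\Delta=\frac{\eta}{4\sqrt{2n(0)}}.$$

These choices ensure

$$\frac{n(h_v)}{n(h_v-\ell_v)}\le\frac{\eta A_v}2.\tag{8}$$

For a non-root node $v$ and a bit $z$, define a random environment $\mathcal E_v(z)$ recursively. It accepts actions for the subtree of $v$ and returns that subtree's rewards.

- Draw a $z$-row of length $A_v$.
- For each action of $v$, independently create a *branch* whose bit is the corresponding entry of the row. A pull is passed to the branch of the action that $v$ plays.
- If $v$ is a leaf, a branch with bit $z'$ produces the rewards (7) with that bit. Otherwise it consists of independent environments $\mathcal E_u(z')$, one for each child $u$.

A root is treated in the same way, except that its row has exactly one 1, at a uniformly random *good action*. Different trees are independent. By (6), a 1-row always contains a 1. Following these entries downwards gives a joint action that collects all of $\Psi'$.

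*Wrong root actions collect little.* Let $\alpha_v$ be the expectation of the largest fraction of the weight of $v$ that can be collected in $\mathcal E_v(0)$. For a leaf, $\alpha_v\le1/(8h)$ by (6).

For an internal node, consider a branch with bit 0. Its best fraction is a weighted average of independent $[0,1]$-valued variables, with weights at most $1/Q$. By Hoeffding's lemma, the expected maximum over at most $A_v$ such branches is at most

$$\max_u\alpha_u+\sqrt{\frac{\ln A_v}{2Q}}\le\max_u\alpha_u+\frac1{8h},$$

where $u$ ranges over the children. Adding the probability of a nonzero row gives $\alpha_v\le\max_u\alpha_u+1/(4h)$. There are at most $h$ levels. So the best fraction available under any wrong root action has expectation at most $1/4$.

*The bits are hidden.* Define the *distance within $n$ pulls* between two environments as the largest total variation between their transcripts, over adaptive testers that make at most $n$ pulls. For independent environments used together, these distances are subadditive. To see this, replace one environment at a time and regard the others as part of the tester.

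Let $\delta_v$ be the distance between $\mathcal E_v(0)$ and $\mathcal E_v(1)$ within $n(h_v)$ pulls. Let $m_v$ be the number of leaves in the subtree of $v$. We claim that

$$\delta_v\le m_v(4A)^{h_v}2^{-k}.\tag{9}$$

Suppose first that $v$ is a leaf. The two possible laws of the first $\lfloor n(0)\rfloor$ observations of a branch are within $\eta/4$. They can therefore be written as $(1-\eta/4)\nu+(\eta/4)\nu_{z'}$, with $\nu$ independent of the branch's bit $z'$.

Flag each branch independently with probability $\eta/4$. For a flagged branch, read its bit and draw these observations from $\nu_{z'}$. For an unflagged branch, draw them from $\nu$, and read its bit only if it is pulled more than $n(0)$ times. This simulates the environment exactly.

By a Chernoff bound, there are at most $\eta A_v/2$ flags, except with probability $e^{-\eta A_v/12}\le2^{-k}$. By (8), there are at most $\eta A_v/2$ further reads. The flags are independent of the row, so Lemma 4.3 gives $\delta_v\le2\cdot2^{-k}$. This implies (9).

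Now suppose that $v$ is internal, and put $n'=n(h_v-\ell_v)$. Branches with bits 0 and 1 have distance at most $\delta'=\sum_u\delta_u$ within $n'$ pulls.

Replace each branch by a lazy version. It answers its first $\lfloor n'\rfloor$ pulls as though its bit were 0. At the next pull it reads its bit. From then on, it uses the conditional response law for the true bit, given the branch's history. This law is defined because every Bernoulli outcome in (7) has positive probability.

The original and lazy branches use the same response rule after $\lfloor n'\rfloor$ pulls. Hence, given the row, each replacement changes the full transcript law by at most $\delta'$. The lazy environment reads at most $\eta A_v/2$ entries, by (8). Lemma 4.3 now gives

$$\delta_v\le2A_v\sum_u\delta_u+2^{-k}.$$

Each child has $h_u=h_v-\ell_v$, so (9) follows by induction.

*The good root action is missed.* Fix a root $v$ and put $n'=n(h-\ell_v)$. Its two kinds of branch have distance at most $1/16$ within $n'$ pulls. If $v$ is a leaf, the distance is at most $\eta/4$. Otherwise (9) bounds it by $4^hA_{\rm loc}2^{-k}\le1/16$, since there are at most $A_{\rm loc}/A^h$ leaves.

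Let $B_b$ be the event that action $b$ of $v$ is recommended or is pulled more than $n'$ times. By (8), at most $\eta A_v/2+1$ of these events occur in any run. This holds in particular when the root's row is all zero. Moreover, $B_b$ is decided before more than $n'$ responses of branch $b$ have been seen. Changing that branch's bit to 1 thus changes its probability by at most $1/16$. Averaging over $b$, the good action is recommended with probability at most

$$\frac\eta2+\frac1A+\frac1{16}\le\frac18.$$

In each tree, the recommendation therefore collects an expected fraction of at most $1/8+1/4$. Its expected gap is at least $\frac58\Delta\Psi'$.

**Comparing the priors.** For the second prior, $T\Delta^2=(\eta^2/32)(\eta A/2)^h$. Since $1/\eta\le C_c\Lambda^2$ and $Q\le C_c\Lambda$,

$$\Delta\Psi'\ge\frac{A^{h/2}\Psi}{C_c\Lambda^{2h+1}\sqrt T}.$$

The first prior satisfies this bound with $\Psi'=\Psi$ and with $A^{h/2}$ in place of $\Lambda^{2h+1}$. When the second prior is unavailable, $A<12k/\eta\le C_c\Lambda^3$, so $A^{h/2}\le C_c\Lambda^{2h+1}$. Taking the better available prior proves:

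**Lemma 4.4.** *For every forest minor and every $T\ge A^h$, there are a number $\Delta$, a set of leaves of total weight $\Psi'$, and a prior on forest bandits such that:*

1. *$T\Delta^2\le A^h/800$ and $\Delta\Psi'\ge A^{h/2}\Psi/(C_c\Gamma\sqrt T)$;*
2. *all other leaves have $\theta_j\equiv0$, and some joint action collects $\Psi'$;*
3. *every algorithm with at most $T$ pulls recommends an action of expected gap at least $0.45\Delta\Psi'$.*

### 4.4 Enforcing the Contraction

It remains to make the agents in a node act as one. Let $H_h$ be the family of groups of size $h$ in $G$. Subadditivity of the square root gives $\Phi\le\sum_hA^{h/2}\varphi(H_h)$. Choose $h$ with $A^{h/2}\varphi(H_h)\ge\Phi/c$.

Let $m=|H_h|$, let $r_{\max}$ be the largest range in $H_h$, and put $r=r_{\max}/(2m)$. Let $H$ contain the groups of $H_h$ with $r_e\ge r$. The omitted groups contribute at most $hr_{\max}/2$ to $\varphi(H_h)$, while $\varphi(H)\ge hr_{\max}$. Hence $\varphi(H)\ge\varphi(H_h)/2$. Lemmas 4.2 and 4.4 give a forest minor of $H$ and a prior with

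$$\Delta\Psi'\ge\frac{\Phi}{C_c\Gamma\sqrt T}.\tag{10}$$

We turn this into a prior on MAMABs on $G$. Each group in a set $E_j$ pays (7), with $x$ read from its own members' actions. Every other group pays 0 if two of its members lie in one node and play different actions. Otherwise it pays $r_e$.

Call a joint action *consistent* if it is constant on every node. Consistent actions reproduce the forest bandit, up to a known constant. Since nodes are connected in $H$, an inconsistent action forfeits the whole reward of some group of $H$. That group lies in no $E_j$, because it has two members in one node. No action gains more than $\Delta\Psi'$ from the bits, and some consistent action gains exactly this. Every inconsistent action therefore has gap at least $r$.

Assume $T\ge A_{\rm loc}^6$. Since $mA^h\le A_{\rm loc}$, we have

$$\Delta\le\frac1{28m^3A^h},\qquad\Psi'\le mr_{\max}=2m^2r,\qquad\Delta\Psi'\le r.$$

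Take any algorithm on $G$, and let $R$ be its expected regret under the prior. We show that $R\ge0.4\Delta\Psi'T$. We may assume $R\le\Delta\Psi'T$. The expected number of inconsistent pulls is then at most $R/r\le2m^2\Delta T$.

Simulate the algorithm using only the forest bandit. Pass consistent pulls to the forest, and answer inconsistent pulls as though all bits were 0. Each inconsistent pull contributes at most $4m\Delta^2$ to the KL divergence of the true law of the bits and transcript from the simulated law. By the chain rule, this divergence is at most

$$8m^3\Delta\cdot T\Delta^2\le\frac8{28\cdot800}<\frac1{1000}.$$

By Pinsker's inequality, the two laws are within total variation $0.03$.

Score a consistent pull by its gap, and an inconsistent pull by $\Delta\Psi'$. Scores lie in $[0,\Delta\Psi']$ and never exceed the true gaps. The simulation can recommend a uniformly random past pull, replacing it by an arbitrary forest action if it is inconsistent. By Lemma 4.4, the expected average score in the simulation is at least $0.45\Delta\Psi'$. In the true process it is therefore at least $0.42\Delta\Psi'$, as required.

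Together with (10) and Theorem 3.2, this gives our main result.

**Theorem 4.5.** *For every structure $G$ with groups of size at most $c$, and every $T\ge A_{\rm loc}^6$,*

$$\frac{\Phi\sqrt T}{C_c\min\{(\log_2A_{\rm loc})^{2c+1},\,A^{c/2}\}}\;\le\;R_T(G)\;\le\;C\,\Phi\sqrt{T\ln A}.$$

*In particular, $R_T(G)=\tilde\Theta(\Phi\sqrt T)$. For fixed $A$ and $c$, we have $R_T(G)=\Theta(\Phi\sqrt T)$, with constants independent of the graph and the ranges.*

## 5 BEST-ARM IDENTIFICATION

Section 4.4 relies on inconsistent pulls being costly. During pure exploration they are free. We now show that this freedom does not help on sparse graphs, but can help substantially on others.

### 5.1 Sparse Graphs

Choose $H$ as in Section 4.4, and use the second part of Lemma 4.2. All nodes are now single agents. If the unused groups pay 0, the forest bandit is itself a MAMAB on $G$. Lemma 4.4 applies directly, and $S_T\le R_T/T$ gives the upper bound.

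**Theorem 5.1.** *For every structure with groups of size at most $c$ and density $\kappa$, and every $T\ge A^c$,*

$$S_T(G)\ge\frac{\Phi}{C_c\,\kappa^{c^2}\,\Gamma\sqrt T}.$$

*If the density or the induced width is bounded and $T\ge A_{\rm loc}^4$, then $S_T(G)=\tilde\Theta(\Phi/\sqrt T)$.*

### 5.2 A Separation

For $c\ge3$, define $G_{A,c}$ as follows. There are $c-1$ classes, each containing $A$ *hub* agents. For every choice of one hub from each class, there is a group consisting of those hubs and one new *private* agent. All ranges are 1. Then

$$\rho=A^{c-1},\qquad A_{\rm loc}=A^{2c-1},\qquad\rho A^{c/2}\le\Phi\le c\rho A^{c/2}.$$

For a joint action $\mathbf x$ of all hubs, the best attainable mean per group is

$$f(\mathbf x)=\frac1\rho\sum_eV^e(\mathbf x^e),\qquad V^e(\mathbf x^e)=\max_b\mu^e(\mathbf x^e,b).$$

We estimate $f$ uniformly without learning every $V^e$ accurately. This is possible because a random hub action has a constant chance of agreeing with any given $\mathbf x$ on some group. One trial thus provides information about a constant fraction of all candidates. We combine this observation with multilevel Monte Carlo [8].

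Let $L=\lfloor\log_2\rho\rfloor$ and assume $T\ge(2L+2)A^c$. Put

$$n_0=\Big\lfloor\frac T{(2L+2)A^c}\Big\rfloor,\qquad n_\ell=2^\ell n_0,\qquad\sigma_\ell=\sqrt{\frac{\ln A}{n_\ell}}.$$

Let $U^e_\ell(\mathbf x^e)$ be the largest sample mean obtained when each private action is sampled $n_\ell$ times with the hubs at $\mathbf x^e$. Hoeffding's inequality gives

$$\Pr\big(|U^e_\ell-V^e|>t\big)\le2Ae^{-2n_\ell t^2}.$$

So $U^e_\ell-V^e$ has sub-Gaussian norm at most $C\sigma_\ell$. Define $f_\ell(\mathbf x)=\rho^{-1}\sum_e\mathbb EU^e_\ell(\mathbf x^e)$. Then $|f_L-f|\le C\sigma_L$ everywhere. We estimate each term of

$$f_L=f_0+\sum_{\ell=1}^L(f_\ell-f_{\ell-1}).$$

**Level 0.** There are $A^c$ joint actions that are constant on each hub class and constant on the private agents. Pull each of them $n_0$ times. This samples every local arm $n_0$ times. The average $\rho^{-1}\sum_eU^e_0(\mathbf x^e)$ is an unbiased estimate of $f_0(\mathbf x)$. It has $J_0=\rho$ independent terms, each with centred sub-Gaussian norm at most $C\sigma_0$.

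**Level $\ell\ge1$.** Run $J_\ell=\lceil\rho/2^\ell\rceil$ independent trials. In each trial, draw a uniform hub action $\mathbf y$. Hold it fixed while the private agents, in parallel, play each action $n_\ell$ times. Compute $D^e=U^e_\ell(\mathbf y^e)-U^e_{\ell-1}(\mathbf y^e)$, using the first half of the samples for the second term.

For a candidate $\mathbf x$, let $I=\{e:\mathbf y^e=\mathbf x^e\}$. This set is nonempty exactly when $\mathbf x$ and $\mathbf y$ agree on some hub of each class. That event has probability

$$q=\big(1-(1-1/A)^A\big)^{c-1}\ge2^{1-c}.$$

The trial's estimate is $(q|I|)^{-1}\sum_{e\in I}D^e$, or 0 if $I$ is empty.

By symmetry, $\mathbb E[\mathbf 1\{e\in I\}/|I|]=q/\rho$ for every $e$, where the ratio is 0 for empty $I$. The estimate is therefore unbiased for $f_\ell(\mathbf x)-f_{\ell-1}(\mathbf x)$. Given $\mathbf y$, the triangle inequality bounds its sub-Gaussian norm by $C_c\sigma_\ell$, so the same bound holds unconditionally. We average over the $J_\ell$ trials.

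**Total error.** We use a standard maximal inequality [15]. Suppose each of $M\ge2$ variables is an average of $J$ independent centred terms of sub-Gaussian norm at most $\sigma$. Then their largest absolute value has expectation at most $C\sigma\sqrt{\ln M/J}$.

Here $M=A^{(c-1)A}$ and $J_\ell n_\ell\ge\rho n_0$. Each level therefore has expected uniform error at most $C_c\ln A\sqrt{A/(\rho n_0)}$. Since $n_L\ge\rho n_0/2$, the bias $C\sigma_L$ satisfies the same bound. The sum $\hat f$ of the level estimates thus satisfies

$$\mathbb E\max_{\mathbf x}|\hat f(\mathbf x)-f(\mathbf x)|\le C_c\ln^2A\sqrt{\frac A{\rho n_0}}\le\frac{C_cA\ln^{5/2}A}{\sqrt T}.\tag{11}$$

Finally, fix the hubs at a maximiser of $\hat f$. Sample every private action $n_L$ more times, and recommend each private agent's empirically best action. The expected gap per group is at most twice the bound in (11), plus $C\sigma_L$.

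Level 0 and the final stage each use at most $A^cn_0$ pulls. Every other level uses $An_\ell J_\ell\le2A^cn_0$. The total is at most $T$.

For a matching lower bound, let each reward depend only on its private agent and its hub in the first class. This gives a union of stars, with density 1 and $\Phi\ge\rho A$, to which Theorem 5.1 applies. Theorem 4.5 gives the regret of $G_{A,c}$ itself.

**Theorem 5.2.** *Fix $c\ge3$. For every $A\ge2$ and $T\ge A_{\rm loc}^6$,*

$$\frac{R_T(G_{A,c})}{\rho T}=\tilde\Theta\Big(\sqrt{\frac{A^c}T}\Big),\qquad\frac{S_T(G_{A,c})}\rho=\tilde\Theta\Big(\sqrt{\frac{A^2}T}\Big).$$

*The hidden factors are constants depending on $c$ and powers of $\log A$. The upper bound on $S_T$ already holds for $T\ge C_cA^c\ln A$.*

### 5.3 Discussion

For pairwise groups with unit ranges, Theorem 4.5 gives regret $\tilde\Theta(A\sqrt T\sum_i\sqrt{\deg(i)})$. Up to logarithms, only the degree sequence matters. A chain and a star both have regret $\tilde\Theta(NA\sqrt T)$. The complete graph has regret $\tilde\Theta(N^{3/2}A\sqrt T)$, so its regret per group falls as agents are added.

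The results on $S_T$ also apply to the PAC criterion of [4], which asks for gap at most $\varepsilon\sum_er_e$ with probability $1-\delta$. Take $\delta=1/4$ and a fixed budget of pulls. Markov's inequality converts the upper bounds. In our hard instances, the gap lies in $[0,\Delta\Psi']$ and has mean at least $0.45\Delta\Psi'$. It therefore exceeds $\Delta\Psi'/4$ with probability at least $4/15>1/4$, which converts the lower bounds.

For sufficiently small $\varepsilon$, every graph of bounded induced width thus needs $\tilde\Theta\big(\Phi^2/(\varepsilon\sum_er_e)^2\big)$ pulls. The graph $G_{A,c}$ needs $\tilde\Theta(A^2/\varepsilon^2)$ pulls, although each of its reward tables has $A^c$ entries. Its density is at most $cA$, so for $c\ge3$ some power of $\kappa$ in Theorem 5.1 is necessary.

## 6 RELATED WORK

MAUCE [5] and MATS [16] minimise regret in MAMABs using upper confidence bounds and Thompson sampling, respectively. For unit ranges, MATS has Bayesian regret of order $\sqrt{\rho A_{\rm loc}T}$, up to logarithms. Jin et al. [10] give frequentist guarantees and a lower bound of order $\sqrt{A_{\rm loc}T/\rho}$. Their bounds match up to logarithms when $\rho$ is constant.

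MARMax and MAVMax [4] address best-arm identification. Their analysis applies Hoeffding's inequality to the recommended joint action as though it were fixed in advance. We do not rely on that step, since our error bounds hold uniformly over joint actions.

MAMABs are special combinatorial semi-bandits. For unit ranges, the results of Audibert et al. [3] give regret $O(\sqrt{\rho A_{\rm loc}T})$, which is optimal over all action sets with those parameters. Wagenmaker et al. [17] bound regret by a Gaussian width under an optimal design, which gives $\sqrt{NA_{\rm loc}T}$ up to logarithms. Section 3 is closest to their work, and adds an explicit design and a bound in terms of degrees. Neither paper gives a matching lower bound for each coordination graph. Sums of square roots of weighted degrees also appear in hypergraph discrepancy [1].

For ordinary bandits, $S_T$ and $R_T/T$ have the same order [2, 6]. In linear bandits, Maiti et al. [12] construct an action set on which adaptive identification is polynomially faster than any fixed design. Their algorithm estimates optimal values before it looks for an optimiser, as does the one in Section 5.2. Theorem 5.2 compares identification with regret minimisation, and its lower bound covers all adaptive algorithms.

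Matching moments to hide a count from a subsample is a known technique in distribution testing [13]. The laws in Section 4.2 come from the study of approximate degree [7, 14]. We add their recursive use under adaptive, noisy sampling, and the forest minor that carries the construction to every graph.

## 7 CONCLUSION

For bounded group size, a common number of actions, and independent observed local rewards, the quantity $\Phi$ determines the minimax regret on every coordination graph. This holds up to logarithmic factors, once the horizon exceeds a fixed polynomial in the number of local arms. The same quantity determines the cost of best-arm identification when the induced width is bounded. With groups of three or more agents, identification can be polynomially easier than regret minimisation.

Several questions remain. We have not determined how identification depends on $A$ on every dense graph, even with pairwise groups. We have not optimised the logarithmic factors or the required horizon, and our lower bound does not treat action sets of very different sizes. Finally, our guarantees concern samples only. Both algorithms optimise over exponentially many joint actions, and it would be useful to attain their rates with few calls to variable elimination.
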